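# Closed forms for the Wigner time of minimal chaotic cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the Wigner time of a minimal chaotic cavity is known in closed form for $M=1$ and $M=2$ modes. We find all the other cases in which a closed form exists, for scattering phases drawn from the circular ensemble of any index $\beta>0$. A closed form means a formula, on each interval between singular points, built from Gauss hypergeometric functions, exponentials, algebraic operations, derivatives and indefinite integrals. It exists exactly for $M\le6$ when $\beta=1$, and exactly for $M\le3$ when $\beta=2$ or $4$. In these three classes, allowing Painlevé transcendents adds no further case. In general the answer depends only on the denominator $\ell$ of $\beta/2$. There are twelve solvable pairs $(\ell,M)$ with $M\ge3$, the largest number of modes being nine, and there are none for irrational $\beta$.

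---

The Wigner–Smith matrix $Q=-i\hbar\,\mathcal S^\dagger\partial\mathcal S/\partial E$ measures how long a wave stays in a scatterer [1]. For a chaotic cavity in the bulk of the spectrum, its distribution was found by Brouwer, Frahm and Beenakker [2]; see [3] for later work. Different statistics appear at the spectrum edge [4,5]. Abbout [4] described them by *minimal* cavities, which have as many sites as modes. There $Q$ is a function of $\mathcal S$, and the Wigner time $\tau_w=\operatorname{Tr}Q$ is distributed as

$$\tau_w=\frac M\Gamma-\frac2{\Gamma^2}\,x,\qquad x=\sum_{a=1}^M\cos\varphi_a .\tag{1}$$

Here $\hbar=1$, $\Gamma$ is the broadening due to the leads, and the eigenphases have density proportional to $\prod_{a<b}|e^{i\varphi_a}-e^{i\varphi_b}|^\beta$. We write $p(x)$ for the density of $x$. It is the arcsine law for $M=1$. For $M=2$, Ref. [4] gives

$$p(x)\propto\Big(1-\frac{x^2}4\Big)^{\beta/2}{}_2F_1\Big(\frac12,\frac{1+\beta}2;\frac{2+\beta}2;1-\frac{x^2}4\Big),\tag{2}$$

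which holds for every $\beta>0$ by Euler's integral. That paper also remarks, without proof, that no expression exists for more modes.

More is known about the transform $F(t)=\langle e^{tx}\rangle$ than about $p$. Forrester and Wei [6] derived a linear differential equation of order $M+1$ for it, and for $\beta=2$ it is governed by Painlevé III. Forrester and Kumar [7] studied the trace density of the Jacobi ensemble through a Fuchsian system. For $\beta=2$, Bostan, Elvey Price, Guttmann and Maillard [8] found hypergeometric formulas for a different statistic, $|\operatorname{Tr}\mathcal S|^2$, with $M=3,4$. These works do not decide when $p$ has a closed form. We do so here for all $M$ and $\beta$.

We first fix the meaning of the question. A *closed form* is a function obtained from rational functions of $x$ in finitely many steps. Each step is an algebraic operation, a derivative, an indefinite integral, an exponential, or a substitution into a solution of a Gauss hypergeometric equation.

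For the impossibility results we use wider classes. A function *has order $d$* if it belongs to a tower $\mathbb C(x)=K_0\subset\dots\subset K_j$ of differential fields of meromorphic germs, each of transcendence degree at most $d$ over the preceding one. This allows one to solve any finite sequence of algebraic differential equations of order $d$. Closed forms have order 1, because a linear equation of second order reduces to a Riccati equation and an equation of first order. Formulas that also contain Painlevé transcendents have order 2.

The density $p$ is analytic on each of the $M$ intervals between the points $x_k=M-2k$, $0\le k\le M$. We call its restrictions to these intervals its *pieces*. Let $\ell$ be the denominator of $\beta/2$ in lowest terms, with $\ell=\infty$ for irrational $\beta$.

**Theorem 1.** *For $\beta>0$, all pieces of $p$ are closed forms if and only if $M$ appears in the following table.*

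| $\ell$ | $\beta$ | $M$ |
|---|---|---|
| 1 | $2,4,6,\dots$ | 1, 2, 3 |
| 2 | $1,3,5,\dots$ | 1, 2, 3, 4, 5, 6 |
| 3 | $\frac23,\frac43,\frac83,\dots$ | 1, 2, 3, 4, 7 |
| 4 | $\frac12,\frac32,\frac52,\dots$ | 1, 2, 3, 4, 5, 9 |
| $\ge5$ or $\infty$ | all other values | 1, 2 |

*Outside the table, at least one piece does not have order 1. If moreover $\beta$ is an integer, at least one piece does not have order 2.*

Thus the remark of [4] is correct for formulas valid at every $\beta$, such as Eq. (2). It fails in each of the three physical symmetry classes.

**The Stokes matrix and the clustering of modes**: Let $\mathcal E_M$ be the equation of order $M+1$ satisfied by $F$ (Appendix A). It has a basis of solutions $G_k^\uparrow$ behaving in the upper half-plane as constant multiples of

$$e^{x_kt}\,t^{-s_k},\qquad s_k=\frac M2+\frac\beta2\Big[\binom k2+\binom{M-k}2\Big],\tag{3}$$

and a similar basis $G_k^\downarrow$ in the lower half-plane. Put $\xi=e^{-i\pi\beta}$, so that $\ell$ is the multiplicative order of $\xi$. Let $\binom jk_\xi$ be the Gaussian binomial coefficient.

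**Theorem 2.** *For $\beta>0$ the two bases can be normalized so that*

$$G^\downarrow(t)=P^2G^\uparrow(t),\qquad G^\uparrow_{M-k}(e^{i\pi}t)=\varepsilon_k\,G_k^\downarrow(t)\qquad(t>0),\tag{4}$$

*where $P_{kj}=\binom jk_\xi$ and $\varepsilon_k=(-1)^k\xi^{k(k-1)/2}$.*

When $\xi$ is a root of unity, these matrices factorize. Let $\mathcal W(r,m,\gamma)$ be the system solved by the products

$$t^\gamma f(t)\,g_1(\ell t)\cdots g_m(\ell t).$$

Here $f$ solves $\mathcal E_r$ with the same $\beta$, and the $g_i$ solve $\mathcal E_1$, the equation of the Bessel function $I_0$. Write $M=\ell m+r$ with $0\le r<\ell$, taking $m=0$ if $\ell=\infty$.

**Theorem 3.** *For $\beta>0$, $\mathcal E_M$ is the minimal linear equation of $F$ over $\mathbb C(t)$. Its irreducible factors are*

$$\mathcal W(r,m,0)\quad\text{and}\quad\mathcal W\big(\ell-2-r,\;m-1,\;\beta(r+1)\big).\tag{5}$$

*The second is present exactly when $m\ge1$ and $r\le\ell-2$.*

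In the first factor, each group of $\ell$ modes acts as one free phase contributing $\ell\cos\varphi$ to $x$. For $r\le1$ this is the density of states of a tight-binding lattice of dimension $r+m$. The relevant lattices are solvable by elliptic integrals up to dimension three [9]. For $\beta=1$ the modes group in pairs, which explains why the limit moves from three modes to six. The rest of the table requires the factors that are not of lattice type.

The contour manipulations behind Theorem 2 follow the method developed for Selberg-type integrals [10]. The pattern in Eq. (5) is that of quantum $\mathfrak{sl}_2$ modules at a root of unity [11]. The passage to Theorem 1 uses the reflection-group argument of Beukers and Heckman [12], and a Galois obstruction in the manner of Singer and Nishioka [13].

**The three-mode problem**: With $D=t\,d/dt$, the equation $\mathcal E_3$ is $L_\beta F=0$, where

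$$L_\beta=D^2(D+2\beta)^2-t^2\big[10D^2+(20+12\beta)D+12+12\beta\big]+9t^4 .\tag{6}$$

Theorem 3 can be seen directly at $\beta=\frac23$, where $L_{2/3}=(D^2-9t^2)\big((D+\frac43)^2-t^2\big)$.

For $\beta=1$, the power series solution with $F(0)=1$ is

$$F(t)=\frac2t\big[I_0(t)I_1(2t)-I_1(t)I_0(2t)\big].$$

The functions $I_0(t)$ and $I_1(t)/t$ are the transforms of $1/(\pi\sqrt{1-y^2})$ and $\sqrt{1-y^2}/\pi$. The density is therefore a complete elliptic integral,

$$p(x)=\frac1{\pi^2}\int_{|y|<1,\ |x-y|<2}\frac{2+2y^2-(x-y)^2}{\sqrt{(1-y^2)\,(4-(x-y)^2)}}\,dy .\tag{7}$$

The case $\beta=\frac12$ is not of lattice type. It is solved in Eq. (E3).

To conclude, the two-mode formula of [4] extends to exactly twelve pairs $(\ell,M)$ with $M\ge3$. In the physical classes the limit is six modes for $\beta=1$ and three for $\beta=2,4$. With ten modes or more, no $\beta>0$ gives a closed form for the whole distribution.

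## Appendix A: The Stokes matrix

**The differential system.** The system is that of [6]. We derive it because we need it on complex contours. Let $z_a=e^{i\varphi_a}$, $D_a=z_a\partial/\partial z_a$ and

$$\Omega=e^{t\sum_a\cos\varphi_a}\prod_{a<b}\sin^\beta\frac{\varphi_b-\varphi_a}2 .$$

Let $e_j$ be the elementary symmetric polynomials in the $z_a$. Put $y_j=\int e_j\Omega$, integrated over ordered phases, so that $y_0\propto F$. We have

$$D_a\log\Omega=\frac\beta2\sum_{b\ne a}\frac{z_a+z_b}{z_a-z_b}+\frac t2(z_a-z_a^{-1}).$$

The identities $\int\sum_aD_a(\Omega D_ae_j)=0$ and $\int\sum_aD_a(\Omega e_j)=0$ then read

$$\frac t2\int e_1e_j\Omega=\frac t2\big[(j+1)y_{j+1}+(M-j+1)y_{j-1}\big]-\Big[j+\frac\beta2j(M-j)\Big]y_j,$$

$$ty_j'=t\int e_1e_j\Omega+jy_j .$$

With $y_{-1}=y_{M+1}=0$, they give

$$y_j'=(j+1)y_{j+1}+(M-j+1)y_{j-1}-\frac{j+\beta j(M-j)}t\,y_j .\tag{A1}$$

The constant matrix in this system is the Kac matrix, whose eigenvalues are the $x_k$. Multiply by $t$ and invert the transform. The resulting linear system in $x$ has no finite singular points other than the $x_k$, so the pieces of $p$ are analytic.

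For $w_j=t^jy_j$, Eq. (A1) becomes

$$\big(D+\beta j(M-j)\big)w_j=(j+1)w_{j+1}+(M-j+1)t^2w_{j-1}.$$

Eliminating $w_1,\dots,w_M$ gives the scalar equation $\mathcal E_M$ for $y_0$. It involves only $D$ and $t^2$. It is regular singular at $0$, with exponents

$$-\beta j(M-j),\qquad 0\le j\le M.\tag{A2}$$

**Contour solutions.** Take $t>0$. For signs $\sigma,\sigma'$, let $C_{\sigma\sigma'}$ run from $-\pi+i\sigma\infty$ to $\pi+i\sigma'\infty$ with increasing real part. Place $M-k$ ordered points $\varphi_a$ on such a contour $C$, and $k$ points at $\pi+iu_c$ with real $u_1<\dots<u_k$. Define

$$J_k[C]=\int e^{t\sum\cos\varphi_a-t\sum\cosh u_c}\prod_{a<b}\sin^\beta\frac{\varphi_b-\varphi_a}2\prod_{a,c}\cos^\beta\frac{\varphi_a-iu_c}2\prod_{c<c'}\sinh^\beta\frac{u_{c'}-u_c}2\;d\varphi\,du .$$

Every base has nonnegative real part, and we take principal powers. The integrand is a constant multiple of a branch of $\Omega$. It vanishes when points collide and decays doubly exponentially at the ends. Hence the contour may be deformed, the integrations by parts remain valid, and $J_k[C]$ solves $\mathcal E_M$.

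Put $q=e^{i\pi\beta/2}$ and $d_k=i^kq^{k(k-1)/2}$. Deform $C_{-+}$ into the upward line $\operatorname{Re}\varphi=-\pi$ followed by $C_{++}$. Suppose that the first $n$ points lie on the line, at $-\pi+iv$. They act as $n$ further points of type $u$, apart from three sources of phase:

- each differential contributes $i$;
- each pair of them contributes $q$;
- each pair $(v,u_c)$ contributes $q^{\operatorname{sgn}(v-u_c)}$, because $\cos\frac{-\pi+i(v-u_c)}2=i\sinh\frac{v-u_c}2$.

Summing the last phases over all interleavings gives $q^{kn}\binom{k+n}k_\xi$, since $\xi=q^{-2}$. Also $i^nq^{n(n-1)/2+kn}=d_{k+n}/d_k$. Therefore

$$d_kJ_k[C_{-+}]=\sum_jP_{kj}\,d_jJ_j[C_{++}].$$

Next deform $C_{++}$ into $C_{+-}$ followed by the upward line $\operatorname{Re}\varphi=\pi$. The third phase is now inverted, which leaves its sum over interleavings unchanged. Thus

$$d_kJ_k[C_{++}]=\sum_jP_{kj}\,d_jJ_j[C_{+-}].$$

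The first relation in Eq. (4) follows, with $G_k^\downarrow=d_kJ_k[C_{-+}]$ and $G_k^\uparrow=d_kJ_k[C_{+-}]$.

**Asymptotics.** For nonreal $t$, the steepest descent curves through $0$ and $\pi$ are $\cos\varphi\in\pm1-t^{-1}\mathbb R_+$. They are disjoint and vary continuously with $\arg t$. As $\arg t\to0$, the second tends to the vertical line through $\pi$. The first tends to a contour of type $C_{-+}$ if $\arg t<0$, and of type $C_{+-}$ if $\arg t>0$.

Rescale the variables by $t^{-1/2}$ at the two saddles. Laplace's method gives $J_k\sim\mu_k\mu_{M-k}\,e^{x_kt}t^{-s_k}$ in the respective half-planes, where

$$\mu_n=\int_{v_1<\dots<v_n}e^{-\sum v_a^2/2}\prod_{a<b}\Big(\frac{v_b-v_a}2\Big)^\beta dv>0 .$$

So $G^\uparrow$ and $G^\downarrow$ are bases. Each element is determined by its asymptotics, because the order of dominance reverses across the imaginary axis.

The equation is invariant under $t\to-t$. Comparing asymptotics gives

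$$G^\uparrow_{M-k}(e^{i\pi}t)=\frac{d_{M-k}}{d_k}\,e^{-i\pi s_k}\,G_k^\downarrow(t).$$

Since $e^{i\pi s_k}=d_kd_{M-k}$, the factor is $d_k^{-2}=\varepsilon_k$. This proves Theorem 2. ∎

## Appendix B: The irreducible factors

We use the classification by Stokes data [14, Chs. 8 and 9] in the following form.

*Consider systems on $\mathbb C\setminus\{0\}$ that are regular singular at $0$, and whose formal solutions at infinity are distinct real exponentials $e^{x_kt}$ times powers of $t$ and series in $1/t$. Such a system is determined, up to rational equivalence, by the $x_k$ and the two matrices joining its half-plane bases across the positive and negative axes. Its subsystems correspond to the subsets of basis vectors whose span is preserved by both matrices. These data are compatible with quotients and tensor products.*

For $\mathcal E_M$ the two matrices are $P^2$ and $RP^2R$, where $R$ is antidiagonal with $R_{M-k,k}=\varepsilon_k$. In particular, the equivalence class of $\mathcal E_M$ depends only on $\beta$ modulo 2. Multiplying the solutions by $t^\gamma$ multiplies $R$ by $e^{i\pi\gamma}$. The $m$th symmetric power of $\mathcal E_1$, in the basis $G_0^{m-a}G_1^a/((m-a)!\,a!)$, has the data (4) with $\xi=1$.

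Suppose that $\ell<\infty$ and $0\le b,b'<\ell$. The $q$-Lucas theorem and the identity $\xi^{\ell(\ell-1)/2}=(-1)^{\ell-1}$ give

$$\binom{\ell a'+b'}{\ell a+b}_\xi=\binom{a'}a\binom{b'}b_\xi,\qquad\varepsilon_{\ell a+b}=(-1)^a\varepsilon_b .\tag{B1}$$

The indices $k=\ell a+b$ with $b>r$ therefore span a subsystem.

The quotient has indices $0\le a\le m$ and $0\le b\le r$. On these, $x_k=\ell(m-2a)+(r-2b)$, and $k\to M-k$ acts as $(a,b)\to(m-a,r-b)$. By Eq. (B1), its data are those of $\mathcal W(r,m,0)$.

For the subsystem put $r'=\ell-2-r$ and $b=r+1+j$, with $0\le j\le r'$ and $0\le a\le m-1$. Then $x_k=\ell(m-1-2a)+(r'-2j)$, and the reflection is $(a,j)\to(m-1-a,r'-j)$. Multiply the basis vectors by $h_j=\binom{r+1+j}j_\xi\ne0$. The identity

$$h_j\binom{r+1+j'}{r+1+j}_\xi=\binom{j'}j_\xi h_{j'}$$

turns the second factor of $P$ into the matrix $P$ of $\mathcal E_{r'}$. The coefficient of the reflection becomes $(-1)^a$ times

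$$\varepsilon_{r+1+j}\,h_{r'-j}/h_j=\xi^{-(r+1)}\varepsilon_j .\tag{B2}$$

Equation (B2) holds at $j=0$, because $h_{r'}=\binom{\ell-1}{r+1}_\xi=(-1)^{r+1}\xi^{-(r+1)(r+2)/2}$. Both sides are multiplied by $-\xi^j$ when $j$ increases by one, so it holds for all $j$. As $\xi^{-(r+1)}=e^{i\pi\beta(r+1)}$, the subsystem is $\mathcal W(r',m-1,\beta(r+1))$.

For irreducibility we use the entries

$$(P^2)_{k,k+1}=2(1+\xi+\dots+\xi^k),\qquad(P^2)_{k,k+\ell}=2(\lfloor k/\ell\rfloor+1).$$

The first vanishes only when $\ell$ divides $k+1$. Within either block, $P^2$ thus raises each of the two indices by one, and $RP^2R$ lowers each by one. No proper nonempty subset of a block is preserved, so both factors are irreducible. If $\ell=\infty$, the first entry alone shows that $\mathcal E_M$ is irreducible.

Finally, $F(t)\ge c\,e^{(M-1)t}$ for $t>0$ and some $c>0$, because $x>M-1$ with positive probability. So the subsystem generated by $F$ contains the index $0$. The two kinds of entries lead from $0$ to every index, and this subsystem is all of $\mathcal E_M$. This proves Theorem 3. ∎

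## Appendix C: The Galois obstruction

Let $\mathcal A$ be the ring of differential operators in $x$ with polynomial coefficients. It acts on functions of $t$ through $x=d/dt$ and $d/dx=-t$, and the transform identifies the modules $\mathcal Ap$ and $\mathcal AF$.

An irreducible system $\mathcal W$ over $\mathbb C(t)$ comes from a unique simple $\mathcal A$-module $\mathcal L$, its minimal extension. Let $\widehat{\mathcal W}=\mathbb C(x)\otimes_{\mathbb C[x]}\mathcal L$ be the corresponding system in $x$. We use the stationary phase theorem for the Laplace transform [15], specialized to simple modules.

*Let $\mathcal W$ be an irreducible system of the class in Appendix B, with solutions behaving as $e^{x_kt}t^{-\sigma_k}$. Let $T$ be its monodromy about $0$, and put $n=\operatorname{rank}(T-1)$. Then $\widehat{\mathcal W}$ has rank $n$. If $n>0$, it is irreducible and Fuchsian. Its monodromy group is generated by pseudo-reflections, one for each $x_k$, with determinants $e^{2\pi i\sigma_k}$. Up to orientation, its monodromy at infinity is conjugate to the restriction of $T$ to the image of $T-1$.*

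A pseudo-reflection is a matrix $g$ with $\operatorname{rank}(g-1)=1$.

**Lemma 1.** *Every irreducible factor of the minimal equation of a piece of $p$ is either trivial or $\widehat{\mathcal W}$ for one of the systems (5). Each nonzero such $\widehat{\mathcal W}$ occurs for at least one piece.*

*Proof.* By Theorem 3 and Eq. (A1), the composition factors of $\mathcal AF$ are the minimal extensions of the systems (5), together with simple modules supported at $t=0$. The latter are copies of $\mathbb C[x]$, which give the trivial equation $y'=0$.

An element of $\mathcal Ap$ that vanishes on all $M$ intervals is supported at the $x_k$, so a polynomial in $x$ annihilates it. Hence $\mathbb C(x)\otimes\mathcal Ap$ embeds in the direct sum of the differential modules generated by the pieces. It also maps onto each of them. ∎

Call $\mathcal W$ *hard* if $n\ge3$ and both of the following hold.

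1. $T$ has a Jordan block of size at least 3, or $T$ has a block of size 2 with eigenvalue different from 1, or some $\sigma_k$ is an integer.
2. Either $n\ge5$, or some $\sigma_k\notin\frac12+\mathbb Z$.

**Lemma 2.** *If $\mathcal W$ is hard, the Galois group $G$ of $\widehat{\mathcal W}$ contains $\mathrm{SL}_n$, $\mathrm{Sp}_n$ or $\mathrm{SO}_n$, with $n\ge5$ in the last case.*

*Proof.* The system is Fuchsian, so $G$ is the Zariski closure of its monodromy group. By condition 1, $G$ contains a nontrivial unipotent element. This is either the unipotent part of the monodromy at infinity or a pseudo-reflection of determinant 1. The identity component $G^0$ is therefore not diagonalizable.

We show that $G^0$ is irreducible. By Clifford's theorem, $G$ permutes the isotypic components of $G^0$ transitively. If there are several, some generator $g$ moves one of them, and $g-1$ is injective on it. All components are then lines, so $G^0$ is diagonalizable, a contradiction.

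The solution space is thus $V\otimes\mathbb C^j$, with $V$ irreducible under $G^0$ and $\dim V\ge2$. Each generator has the form $a\otimes b$. If $b$ is not scalar, choose $e$ with $be$ independent of $e$. Then $a\otimes b-1$ is injective on $V\otimes e$, so its rank is at least 2. Hence $b$ is scalar. The rank is then divisible by $j$, which forces $j=1$.

A connected semisimple irreducible subgroup of $\mathrm{GL}_n$ normalized by a pseudo-reflection is $\mathrm{SL}_n$, $\mathrm{Sp}_n$ or $\mathrm{SO}_n$. The last case requires the pseudo-reflection to have determinant $-1$ [12]. Apply this to the derived group of $G^0$ and use condition 2. ∎

**Lemma 3.** *Let $f$ solve a linear equation over $\mathbb C(x)$ and have order $d\in\{1,2\}$. Then every connected simple subgroup of the Galois group of any factor of its minimal equation has Lie algebra $\mathfrak{sl}_j$ with $j\le d+1$.*

*Proof.* Let $G_i$ be the Galois group of the minimal equation over $K_i$. Its dimension is the transcendence degree of the solutions over $K_i$. Thus $G_{i+1}$ has codimension at most $d$ in $G_i$. The last group fixes $f$.

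By Lie's classification, a complex simple Lie algebra with a proper subalgebra of codimension at most $d$ is $\mathfrak{sl}_j$ with $j\le d+1$. A connected simple subgroup $S\subset G_0$ of any other type therefore lies in every $G_i$, and so do its conjugates. Then $S$ fixes the whole orbit of $f$. This orbit spans the solution space, a contradiction.

The Galois group of a factor is a quotient of $G_0$. Simple subalgebras lift from quotients by Levi's theorem, which completes the proof. ∎

Together, these lemmas show that if one of the systems (5) is hard, some piece of $p$ does not have order 1. If in addition $n\ge4$, some piece does not have order 2.

## Appendix D: The cases without a closed form

By Eq. (A2), the monodromy of $\mathcal W(r,0,\gamma)$ about $0$ has eigenvalues

$$\lambda_j=e^{2\pi i\gamma}\xi^{2j(r-j)},\qquad0\le j\le r .$$

For $j<r/2$ the exponent is double. It gives a logarithmic solution, and hence a Jordan block of size at least 2 with eigenvalue $\lambda_j$.

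Eigenvectors are solutions without logarithms, and each eigenspace has a basis with distinct leading exponents. Therefore

$$n\ge r+1-\#\{j\le r/2:\lambda_j=1\}\qquad(m=0).\tag{D1}$$

For general $m$, the matrix $T$ is this monodromy tensored with one unipotent Jordan block of size $m+1$. The $\sigma_k$ are the numbers $s_j+m/2-\gamma$, with $s_j$ taken from Eq. (3) for $r$ modes.

**Lemma 4.** *For $r<\ell$, the system $\mathcal W(r,m,\gamma)$ is hard in each of these cases:*

- (a) *$r\ge2$ and $m\ge1$;*
- (b) *$r\ge3$, $m=0$ and $(r,\ell)\ne(3,4)$;*
- (c) *$r=2$, $m=0$, and neither $\gamma$ nor $\gamma-\beta$ is an integer;*
- (d) *$r\le1$, $r+m\ge4$ and $\gamma\in\mathbb Z$;*
- (e) *$r=1$, $m\ge1$ and $2\gamma\notin\mathbb Z$.*

*Proof.* The system is irreducible by the argument of Appendix B. If $2\le r<\ell$, then $s_0-s_1=\beta(r-1)/2$ is not an integer. Condition 2 therefore holds in (a), (b) and (c).

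(a) Jordan blocks of sizes $b$ and $m+1$ have a tensor product with $\min(b,m+1)$ blocks, the largest of size $b+m$. So $T$ has a block of size at least 3, and at most $r+1$ blocks in all. This gives $n\ge(r+1)m\ge3$.

(b) If $r\ge5$, Eq. (D1) gives $n\ge3$. The equalities $\lambda_0=\lambda_1=\lambda_2$ would imply $\xi^{2(r-1)}=\xi^{2(r-3)}=1$. Then $\ell$ would divide 4, contrary to $\ell>r$. So one of these three eigenvalues differs from 1, and condition 1 holds.

If $r=4$, then $\lambda_2/\lambda_1=\xi^2\ne1$, so $n\ge3$. Condition 1 holds through a Jordan block unless $\lambda_0=\lambda_1=1$. In that case $\gamma$ and $3\beta$ are integers, so it holds through $\sigma_0=2+3\beta-\gamma\in\mathbb Z$.

If $r=3$ and $\ell>4$, then $\lambda_1/\lambda_0=\xi^4\ne1$. This gives both $n\ge3$ and condition 1.

(c) No eigenvalue equals 1. Hence $n=3$, and condition 1 holds.

(d) For $r=0$, $T$ is one unipotent block and $n=m\ge4$. When $m=4$, the $\sigma_k$ are integers. For $r=1$, the blocks have sizes $m+2$ and $m$, so $n=2m\ge6$.

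(e) Here $n=2(m+1)$, there is a block of size $m+2$, and $2\sigma_k\notin\mathbb Z$. ∎

Now let $M\ge3$, and suppose that neither system (5) is hard. Apply (a), (b) and (d) to the first. Either $(\ell,M)=(4,3)$, or

$$r\le1,\qquad m\ge1,\qquad r+m\le3 .$$

In the latter case we examine the second system according to $r'=\ell-2-r$.

- If $r'\ge3$, then $\ell\ge5$, and it is hard by (a) or (b).
- If $r'=2$, case (a) forces $m=1$. For $(\ell,r)=(5,1)$ we have $\gamma=2\beta$, and it is hard by (c). This leaves $(\ell,M)=(4,4)$.
- If $r'=1$, then $(\ell,r)$ is $(3,0)$ or $(4,1)$. In the first case, (e) forces $m=1$. This leaves $(\ell,M)=(3,3),(4,5),(4,9)$.
- If $r'=0$, then $(\ell,M)=(2,4),(2,6),(3,4),(3,7)$.
- If $r'=-1$, there is no second system, and $(\ell,M)=(1,3),(2,3),(2,5)$.

With $(4,3)$, these are the twelve pairs of Theorem 1. For integer $\beta$ we have $\ell\le2$, so every case outside the table falls under (d), where $n\ge4$. This proves both negative statements of Theorem 1.

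## Appendix E: The closed forms

By Lemma 1, each piece of $p$ is a component of a solution of a block triangular system. The diagonal blocks are trivial or of the form $\widehat{\mathcal W}$. Variation of constants uses only algebraic operations and indefinite integrals, so it suffices to solve each $\widehat{\mathcal W}$.

We do this by exhibiting $\widehat{\mathcal W}$ as a factor of an equation whose solutions are all closed forms. The solutions of a factor lie in the differential field generated by those of the equation. Four kinds of system occur in the twelve cases.

**Lattice systems.** These have $r\le1$, $r+m\le3$ and $\gamma\in\mathbb Z$. Such a system is generated by $I_0(t)^rI_0(\ell t)^m$, the transform of a lattice density of states. That density is the jump of the lattice Green function across the real axis.

In dimension one the Green function is algebraic, and in dimension two it is a complete elliptic integral. In dimension three, at least two hoppings are equal. Delves and Joyce [9] proved that for $\alpha>0$ the function

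$$\frac1{\pi^3}\int_{[0,\pi]^3}\frac{d\theta_1\,d\theta_2\,d\theta_3}{w-\cos\theta_1-\cos\theta_2-\alpha\cos\theta_3}$$

is an algebraic function times a product of two complete elliptic integrals with algebraic moduli. We need $\alpha=1$ and $\alpha=1/\ell$.

The analytic continuations of these formulas are closed forms. The equations are Fuchsian, so the continuations of each piece span the solutions of its minimal equation. As in Lemma 1, $\widehat{\mathcal W}$ is a factor of one of these equations.

**A Bessel function times a power.** The second systems for $(\ell,M)=(3,3),(3,4),(3,7)$ are generated by $t^\gamma I_0(ht)$, with $h=1,0,3$ respectively and $\gamma>0$ not an integer. Integration against $e^{-xt}$ along a Hankel contour is $\mathcal A$-linear and injective on the module generated by this function. It sends the function to a nonzero multiple of

$$x^{-\gamma-1}\,{}_2F_1\Big(\frac{\gamma+1}2,\frac{\gamma+2}2;1;\frac{h^2}{x^2}\Big).$$

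**The second system for $(\ell,M)=(4,4)$.** This is $\mathcal W(2,0,\beta)$. For two modes $F={}_1F_2(\frac12;1,1+\frac\beta2;t^2)$. The same Hankel integral, taken term by term, sends $t^\beta F$ to a nonzero multiple of

$$x^{-\beta-1}\,{}_2F_1\Big(\frac12,\frac{\beta+1}2;1;\frac4{x^2}\Big).$$

**The system for $(\ell,M)=(4,3)$.** By the periodicity in $\beta$ found in Appendix B, it suffices to treat $\beta=\frac12$ and $\beta=\frac32$. Expanding Eq. (6) gives

$$L_{3/2}\,t^{-4}\Big[D^2\big(D-\tfrac12\big)-9t^2(D+1)\Big]=t^{-4}\Big[(D-4)^2\big(D-\tfrac12\big)-9t^2(D-3)\Big]L_{-1/2}.\tag{E1}$$

The bracket on the left has order three, so it cannot annihilate all solutions of $L_{-1/2}$. Since $L_{3/2}$ is irreducible, it is equivalent to $L_{-1/2}$.

Substitute $t=-\partial$ and $D=-\partial x$, where $\partial=d/dx$. Then $L_{1/2}=\partial\Lambda\partial$ and $L_{-1/2}=\partial^2\Lambda^*$, where

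$$\Lambda=(x^2-1)(x^2-9)\,\partial^2+(4x^3-24x)\,\partial+2x^2-6\tag{E2}$$

and $\Lambda^*$ is its adjoint. The solutions of $\Lambda^*$ are those of $\Lambda$ multiplied by $[(x^2-1)/(x^2-9)]^{1/4}$. We claim that $\Lambda$ is solved by

$$(1-x^2)^{-1/3}\,{}_2F_1\Big(\frac1{12},\frac13;\frac34;z\Big),\qquad z=\frac{x^4(9-x^2)}{27(x^2-1)},\tag{E3}$$

and by the same expression with any other solution of this Gauss equation.

To check this, put $X=x^2$ and note that $1-z=(X-3)^3/(27(X-1))$. The point $X=3$ is therefore an ordinary point of the equation satisfied by (E3). Both that equation and $\Lambda$ are Heun equations in $X$, with the same exponents:

| $X$ | $0$ | $1$ | $9$ | $\infty$ |
|---|---|---|---|---|
| exponents | $0,\frac12$ | $0,-\frac14$ | $0,\frac14$ | $\frac12,1$ |

The one remaining parameter of a Heun equation is fixed by the linear term of its holomorphic solution at $0$. In both cases this solution is $1+X/3+O(X^2)$, so the equations coincide.

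All twelve cases thus have closed forms. The cases $M\le2$ are the arcsine law and Eq. (2). This completes the proof of Theorem 1. ∎
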